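# Gain and loss induce an entanglement transition: a power-law random banded Floquet model for α just above d/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free fermions with random hopping $\sim|x-y|^{-\alpha}$ and static random gain and loss have been predicted to undergo a measurement-induced entanglement transition. We prove such a transition for a Floquet model in $d$ dimensions with Gaussian hopping, a Cayley-form hopping step and uniform random phases. There is one mode per site and the bandwidth is fixed. Let $\nu=2\alpha-d\in(0,2)$, and consider the mean second Rényi entropy of a cube of side $\ell$ in the steady state, with the volume sent to infinity first. For sufficiently weak hopping it grows as $\ell^{d-\min(\nu,1)}$, up to an arbitrarily small error in the exponent. For sufficiently weak, nonzero gain and loss it grows as $\ell^{d-\nu/2}$, provided $\nu\le\kappa d(2-\nu)$, where $\kappa>0$ is a small absolute constant. This condition defines an interval of $\alpha$ in every dimension, including $d=1$. In high dimensions it includes a transition between an area law and a power-law violation of it.

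---

*Introduction* – Long-range hopping brings the Anderson transition down to low dimensions. In the Hermitian power-law random banded matrix (PLRBM), the hopping decays as $|x-y|^{-\alpha}$, and both resonance counting and the nonlinear sigma model place the transition at $\alpha=d$ [1,2]. De Tomasi and Khaymovich [3] added random gain and loss. They argued, and observed numerically, that for $d/2<\alpha<d$ the strength of the complex potential then drives a localization transition. Since gain and loss act on fermions as a weak measurement with a fixed outcome, they also predicted an entanglement transition in a non-unitary Floquet version of the model. They did not compute the entanglement.

Measurement-induced transitions [4,5] of free fermions are mostly understood through numerics and field theory. For long-range chains, an entropy $\ell^{3/2-\alpha}$ was obtained by replicas in Ref. [6], and in Brownian and large-flavor models in Ref. [7]. Monitored fermions with random long-range hopping were studied in Refs. [8,9], and disordered non-reciprocal chains in Ref. [10]. Some clean non-unitary models can be solved exactly [11,12]. On the rigorous side, delocalization results are available for the Hermitian ultrametric ensemble [13], and for the Hermitian PLRBM with a bandwidth that grows with the system [14]. We know of no published proof of the exponent $3/2-\alpha$, or of the transition predicted in Ref. [3], in a disordered model with finitely many modes per site.

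In this work we prove both for a Floquet PLRBM, in a window of $\alpha$ above $d/2$. When gain and loss dominate, entanglement comes from the power-law tails of the resolvent. When they are weak, a larger exponent appears. Neither regime has a volume law.

The first regime is treated with the fractional moment method of Aizenman and Molchanov [15]. For the second, we view time as an extra direction of a scattering network, an idea used for random circuits in Ref. [16]. We then remove the hopping scale by scale and replace it by absorption. This is a version of the characteristic flows of Refs. [13,14,17]. The main step is to construct a capacity of the network that changes only by a bounded factor over all scales. In it, the absorbed flux is re-emitted, as by Büttiker's probes [18].

*Model & Methods* – Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, $N=L^d$ and $\nu=2\alpha-d\in(0,2)$. The one-particle Floquet operator is

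$$U=DV,\qquad V=\frac{1-\mathrm iJ}{1+\mathrm iJ},\qquad D=\operatorname{diag}(e^{\gamma_x+\mathrm i\theta_x}).\tag{1}$$

The $\gamma_x$ are uniform on $[-W,W]$, the $\theta_x$ are uniform on $[-\pi,\pi]$, and $J$ is a centered complex Hermitian Gaussian matrix with

$$\mathbb E J_{xy}J_{x'y'}=\Sigma_{xy}\delta_{xy'}\delta_{yx'},\qquad \Sigma_{xy}=g^2\sum_{k\in\mathbb Z^d}\big(|x-y+kL|^2+b^2\big)^{-\alpha}.\tag{2}$$

These variables are independent and do not change in time. The bandwidth $b>0$ is arbitrary and fixed. The model differs from that of Ref. [3] in having Gaussian hopping, fully random phases, and the Cayley transform in place of the exponential.

The fermions evolve under the second quantization of $U$, followed by normalization. For $W>0$, almost surely no eigenvalue of $U$ has modulus one, because only finitely many common shifts of the $\gamma_x$ produce such an eigenvalue. The dominant eigenvector in Fock space is therefore the Slater determinant that fills all modes with $|\lambda|>1$. We call it the steady state. Its correlation matrix is the orthogonal projection $P$ onto these modes.

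Let $\pi_k$ be the eigenvalues of $P$ restricted to a cube $\Lambda_\ell$ of side $\ell\ge2$. The von Neumann and second Rényi entropies of the cube are [19]

$$S_1=-\sum_k[\pi_k\ln\pi_k+(1-\pi_k)\ln(1-\pi_k)],\qquad S_2=-\sum_k\ln[1-2\pi_k(1-\pi_k)].$$

**Theorem.** Fix $d\ge1$, $b>0$ and $0<\nu<2$.

(i) For all $W,\delta>0$ there is $g_0>0$ such that, for $0<g\le g_0$ and $L\ge2\ell$,

$$c\,\ell^{d-\min(\nu,1)}\le\mathbb ES_2\le\mathbb ES_1\le C\,\ell^{d-\min(\nu-\delta,1)}.\tag{3}$$

(ii) There is an absolute constant $\kappa>0$ with the following property. If $\nu\le\kappa d(2-\nu)$, then for every $g>0$ there is $W_0>0$ such that, for $0<W\le W_0$ and $L\ge L_0(\ell)$,

$$c\,\ell^{d-\nu/2}\le\mathbb ES_2\le C\,\ell^{d-\nu/2},\qquad \mathbb ES_2\le\mathbb ES_1\le C\,\ell^{d-\nu/2}\ln\ell.\tag{4}$$

The positive constants $c,C$ and the threshold $L_0(\ell)$ may depend on $d,\alpha,b,g,W,\delta$.

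To see the transition, take $\nu$ in the window of (ii), fix $\delta<\nu/2$, and choose $g$ so that (i) applies at $W=1$. The entanglement exponent then equals $3d/2-\alpha$ on the whole interval $0<W\le W_0$ and is strictly smaller at $W=1$. If $1<\nu<2$, which is allowed for large $d$, and $\delta<\nu-1$, then (3) is an area law.

We work with the charge variance $v=\sum_k\pi_k(1-\pi_k)=\sum_{x\in\Lambda_\ell,\,y\notin\Lambda_\ell}|P_{xy}|^2$. Elementary bounds and concavity give

$$2v\le S_2\le3v,\qquad S_2\le S_1\le Cv\ln(e\ell^d/v).\tag{5}$$

For a random $N\times N$ matrix, write $\langle X\rangle=N^{-1}\mathbb E\operatorname{Tr}X$ and $\|X\|_p=\langle|X|^p\rangle^{1/p}$. Hölder's inequality holds for all $p>0$. Norms without a subscript are operator or Euclidean norms. For a lattice momentum $q\in[-\pi,\pi]^d$, put $X^q_{xy}=e^{\mathrm iq\cdot(y-x)}X_{xy}$. If $\mathbb 1$ is the indicator of the cube, Parseval's identity gives

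$$\mathbb Ev=\frac1{2N}\sum_q|\hat{\mathbb 1}(q)|^2\,\|P^q-P\|_2^2.\tag{6}$$

Wick's formula gives

$$\langle J^{2k}\rangle\le(2k-1)!!\,\langle J^2\rangle^k\tag{7}$$

for any translation-invariant variance profile. In particular, it applies to $J^q-J$.

*Localized case* – We prove part (i). Choose $\beta\in(1,2)$ with $\beta\alpha-d>\max(\nu-\delta,0)$ and $\beta\alpha-d\ne1$. Until the last line of this section, constants do not depend on $g\le1$.

For $|z|=1$, set $\epsilon=(z-D)/(z+D)$ and $G=(\epsilon+\mathrm iJ)^{-1}$. Since $z-U=(z+D)(\epsilon+\mathrm iJ)(1+\mathrm iJ)^{-1}$,

$$2z(z-U)^{-1}=1+\epsilon+(1-\epsilon)G(1+\epsilon).\tag{8}$$

The $\epsilon_x$ are independent, with planar density at most $C\omega_x^{-4}$, where $\omega_x=1+|\epsilon_x|$. By rearrangement,

$$\sup_{\zeta\in\mathbb C}\mathbb E\frac{\omega_x^{2\beta}}{|\epsilon_x-\zeta|^\beta}\le C\int_{\mathbb C}(1+|u|)^{2\beta-4}|u|^{-\beta}\,d^2u<\infty.\tag{9}$$

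It is the complex potential that permits $\beta>1$ here.

Let $G'$ be the inverse of $\epsilon+\mathrm iJ$ restricted to a subset of $\Lambda$, and let $G''$ be the inverse with $x$ also removed. Then $G'_{xx}=(\epsilon_x-\zeta)^{-1}$ with $\zeta$ independent of $\epsilon_x$, and

$$G'_{xy}=-\mathrm iG'_{xx}\sum_{x'}J_{xx'}G''_{x'y}\qquad(y\ne x).$$

Let $f(x,y)$ be the maximum over subsets of $\mathbb E|\omega_xG'_{xy}\omega_y|^\beta$. Average first over $\epsilon_x$ and then over the Gaussian row of $x$. This shows, by induction on the subset, that $f$ is finite. Since $\beta\le2$, it also gives

$$f(x,y)\le C\delta_{xy}+C\sum_{x'}\Sigma_{xx'}^{\beta/2}f(x',y).$$

As $\beta\alpha>d$, the function $(1+|x|)^{-\beta\alpha}$ of the torus distance bounds its own convolution square up to a constant. For small $g$ it therefore bounds $f$ up to a constant. By (8),

$$\mathbb E\big|(z-U)^{-1}_{xy}\big|^\beta\le C(1+|x-y|)^{-\beta\alpha}.\tag{10}$$

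The same bound holds for the Riesz projection $Q=1-\frac1{2\pi\mathrm i}\oint_{|z|=1}(z-U)^{-1}dz$, which has the same range as $P$. With $P^\perp=1-P$, we have $P^\perp\mathbb 1P=P^\perp[\mathbb 1,Q]P$. The nonzero squared singular values of this matrix are the nonzero numbers $\pi_k(1-\pi_k)$. Using $\operatorname{Tr}|X|^\beta\le\sum|X_{xy}|^\beta$, we obtain

$$\mathbb ES_1\le C\,\mathbb E\operatorname{Tr}|P^\perp\mathbb 1P|^\beta\le C\sum_{x\in\Lambda_\ell,\,y\notin\Lambda_\ell}(1+|x-y|)^{-\beta\alpha}.$$

This is the upper bound in (3).

For the lower bound, let $P_0$ project onto the sites with $\gamma_x>0$. The difference $(z-U)^{-1}-(z-D)^{-1}$ is bounded in $\|\cdot\|_\beta$ by (10). It is $O(g)$ in $\|\cdot\|_{1/3}$ by the resolvent identity and Hölder's inequality. Interpolation gives $\|Q-P_0\|_1\to0$ as $g\to0$, uniformly in $L$. Because $P_0^\perp P=(Q-P_0)P$ and $P^\perp P_0=P^\perp(P_0-Q)$, also $\|P-P_0\|_4\to0$.

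Put $Y=J^q-J$. The ranges of $P^q$ and $P$ are invariant under $U^q$ and $U$, respectively. Hence

$$\|P^\perp U^qP\|_2\le2e^W\|P^q-P\|_2,\qquad P^\perp U^qP=-2\mathrm iP^\perp D(1+\mathrm iJ)^{-1}Y(1+\mathrm iJ^q)^{-1}P.$$

In the last expression, replace $P$ by $P_0$ and both inverses by $1$. By (7), the error in $\|\cdot\|_2$ is at most $C(\|P-P_0\|_4+\|J\|_4)\|Y\|_4=o(1)\|Y\|_2$. Since $Y$ has zero diagonal and is independent of $D$, we have $\|P_0^\perp DYP_0\|_2\ge\frac12e^{-W}\|Y\|_2$. Thus $\|P^q-P\|_2\ge c\|J^q-J\|_2$ for small $g$. By (6), $\mathbb Ev\ge c\sum_{x\in\Lambda_\ell,\,y\notin\Lambda_\ell}\Sigma_{xy}$, which completes (3). ∎

*Weakly non-Hermitian case* – We now build a network that represents $n\ge3$ periods of the evolution. Constants are independent of $n$ and $L$ unless marked otherwise.

The *line* has slices $s=0,\dots,n$. Each interior slice has two *bulk* channels $(s,\pm)$. Each end slice has one channel, called a *lead*, and we write $(0,\pm)=0$ and $(n,\pm)=n$. The *ring* has slices $s\in\mathbb Z/n\mathbb Z$ and only bulk channels. It is needed in Appendix C.

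A channel $i$ carries incoming and outgoing amplitudes $I_i,O_i\in\mathbb C^N$. Adjacent slices are linked by

$$\begin{pmatrix}I_{s+1,+}\\ I_{s,-}\end{pmatrix}=\begin{pmatrix}e^{\mathrm i\theta}\operatorname{sech}\gamma&\tanh\gamma\\-\tanh\gamma&e^{-\mathrm i\theta}\operatorname{sech}\gamma\end{pmatrix}\begin{pmatrix}O_{s,+}\\ O_{s+1,-}\end{pmatrix},\tag{11}$$

where $\gamma,\theta$ are diagonal matrices. We write this as $I=\mathcal WO$, with $\mathcal W$ unitary.

Let $Z$ be block diagonal with blocks $Z_i=\eta_i+\mathrm i\sigma_iJ$. In the bulk, $\sigma_{s,\pm}=\pm1$ and $\eta_i>0$ is an absorption rate. On the leads, $\sigma_i=0$ and $\eta_i=1$. The contraction $\mathcal V=(1-Z)/(1+Z)$ maps incoming to outgoing amplitudes, and it vanishes on the leads. The Green function is

$$\begin{aligned}\mathcal G&=(1+\mathcal W)[1+Z-(1-Z)\mathcal W]^{-1}\\&=(1+Z)^{-1}+2(1+Z)^{-1}\mathcal W(1-\mathcal V\mathcal W)^{-1}(1+Z)^{-1}.\end{aligned}\tag{12}$$

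Its $N\times N$ blocks are $\mathcal G_{ij}$, and $\mathcal G_{ij}^*$ means $(\mathcal G_{ij})^*$. If $1+\mathcal W$ is invertible, then $\mathcal G=(Z+\mathcal Y)^{-1}$ with $\mathcal Y=(1-\mathcal W)/(1+\mathcal W)$ anti-Hermitian. By continuity in $\mathcal W$, the resolvent identity in $Z$ always holds, as do

$$\mathcal G+\mathcal G^*=2\mathcal G\eta\mathcal G^*=2\mathcal G^*\eta\mathcal G,\qquad\|\eta^{1/2}\mathcal G\eta^{1/2}\|\le1,\tag{13}$$

$$d\mathcal G=-\mathcal G\,dZ\,\mathcal G+\tfrac12[1+\mathcal G(1-Z)]\,d\mathcal W\,[1+(1-Z)\mathcal G].\tag{14}$$

**Lemma 1.** Let $F_n=U^nU^{*n}(1+U^nU^{*n})^{-1}$. On the line, if all bulk $\eta_i$ equal $L^{-\nu}$, then $\|\mathcal G_{nn}-F_n\|\le C_nL^{-\nu}$.

*Proof.* Write the forward and backward amplitudes as $u+w$ and $u-w$. A link (11) sends $(u,w)$ to $(Du,(D^*)^{-1}w)$. Without absorption, a bulk slice multiplies both by $V$. With $B=U^nV^{-1}$, the total transfer matrix has blocks $M_{\pm-}=\frac12(B\mp(B^*)^{-1})$. By (12),

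$$\mathcal G_{nn}=\tfrac12(1+M_{+-}M_{--}^{-1})=F_n.$$

Absorption changes each factor of the transfer matrix by $O(L^{-\nu})$. The factors are bounded and $\|M_{--}^{-1}\|\le1$, so the claim follows. ∎

We follow the averages

$$m_i=\langle\mathcal G_{ii}\rangle,\qquad K^q_{ij}=\langle\mathcal G^q_{ij}\mathcal G_{ij}^*\rangle.$$

The symmetry $(J,\theta)\to(-\bar J,-\theta)$ makes $m_i$ real, and $x\to-x$ makes $K^q_{ij}$ real. Also $|K^q_{ij}|\le K^0_{ij}$.

Two further symmetries preserve the law of the disorder. Adding $2\pi/n$ to all $\theta_x$ conjugates $\mathcal G$ by $e^{2\pi\mathrm is/n}$. Reversing $\gamma$ changes the sign of each reflection in (11). By the series in (12), this multiplies $\mathcal G_{ik}$ and $\mathcal G_{ki}$, for bulk $k$, by $\sigma_k$ times a sign independent of $k$; that sign is $\sigma_i$ for bulk $i$. Consequently, for bulk $k,l$,

$$\langle\mathcal G_{kl}\rangle=\delta_{kl}m_k,\qquad\langle\mathcal G_{il}^*\mathcal G^q_{ik}\rangle=\delta_{kl}K^q_{ik},\qquad\langle\mathcal G^q_{kj}\mathcal G_{lj}^*\rangle=\delta_{kl}K^q_{kj}.\tag{15}$$

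We next sort the hopping by its range. The identity $u^{-\alpha}=\frac2{\Gamma(\alpha)}\int_0^\infty R^{-2\alpha-1}e^{-u/R^2}dR$ gives

$$\Sigma_{xy}=\int_0^{t_0}p_t(x-y)\,dt,\qquad t_0=\sum_y\Sigma_{xy}.$$

Here $p_t$ is the probability distribution on $\mathbb Z^d$ proportional to $e^{-|x|^2/R(t)^2}$, wrapped on the torus. The parameter $t$ is the total variance carried by ranges larger than $R(t)$. Fix $t_1\le1$ so small that $R(t_1)\ge1$, and put $\bar\eta=t+L^{-\nu}$. For $0<t\le t_1$,

$$R(t)\asymp t^{-1/\nu},\qquad\max p_t\le C\bar\eta^{\,d/\nu},\qquad\hat p_t(q)>0,\qquad1-\hat p_t(q)\asymp\min(1,R(t)^2|q|^2).\tag{16}$$

Replace $J$ in the network by the Gaussian matrix $J_t$ with profile $\int_t^{t_0}p_{t'}dt'$, so that $J_0=J$. All symmetries above persist. To compensate for the removed hopping, let the bulk absorption solve

$$\eta_i'(t)=m_i(t,\eta(t)),\qquad\eta_i(0)\in[L^{-\nu},1].\tag{17}$$

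By (13), $0\le m_i\le1/\eta_i$. The solution thus exists on $[0,t_1]$, satisfies $\eta_i\le2$, and depends continuously on $W$.

A prime denotes the derivative $\partial_t+\sum_{k\text{ bulk}}m_k\partial_{\eta_k}$ along this flow. With $\Pi$ the projection onto bulk channels, define $\mathcal E^q$ by

$$(K^q)'=-\hat p_t(q)K^q\Pi K^q+\mathcal E^q.\tag{18}$$

**Lemma 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $W\le1$, $0<t\le t_1$ and $c_1\bar\eta\le\eta_i\le2$ for all $i$. Let $\rho_{ij}$ be one plus the distance between the slices of $i$ and $j$. On the line and on the ring,

$$|m_i'|+\rho_{ij}^4|\mathcal E^q_{ij}|\le C\bar\eta^{\,d/(4\nu)-C_0},\tag{19}$$

$$|\partial_Wm_i|+\rho_{ij}^4K^0_{ij}\le C\bar\eta^{-C_0},\qquad\rho_{ij}^4|K^q_{ij}-K^0_{ij}|\le C\bar\eta^{-C_0}|q|^2t^{-2/\nu}.\tag{20}$$

Here $\partial_W$ is taken at fixed $\eta$. The constant $C$ depends on $c_1$, but not on $W$ or $t_1$.

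The proof is in Appendix A. We take $\kappa=1/(16C_0+16)$ and assume $\nu\le\kappa d(2-\nu)$ from now on. With $a=d/(8\nu)$, this gives

$$a\ge C_0+1\ge2,\qquad(C_0\nu+2)/a\le2-\nu.\tag{21}$$

In particular, the right side of (19) is at most $C\bar\eta^{\,a}$.

**Lemma 3.** Let $m_*=1/(9+t_0)$. One can choose $t_1>0$ and $0<W_0\le1$ such that, for $W\le W_0$, every solution of (17) satisfies $m_*/2\le m_i\le2$ for all bulk $i$ and $t\in[0,t_1]$. This holds on the line and on the ring, for all $n$ and $L$.

*Proof.* At $W=0$ there is no reflection. A wave returns to its channel only by winding around the ring, and such terms vanish on averaging over a common shift of the $\theta_x$. Thus, for any $\eta_i\le2$, Jensen's inequality gives

$$m_i=\Big\langle\frac{1+\eta_i}{(1+\eta_i)^2+J_t^2}\Big\rangle\in[m_*,1].$$

For general $W$, suppose that $m_i\ge m_*/4$ on $[0,t_1]$ for all bulk $i$. Then Lemma 2 applies with $c_1=m_*/4$. By (19), $m_i(t)$ is within $Ct_1$ of $m_i(t_1)$. By (20), $m_i(t_1)$ is within $CWt_1^{-C_0}$ of $[m_*,1]$. Choose first $t_1$ and then $W_0$ so that each error is at most $m_*/4$. The hypothesis then improves to the stated bounds, and continuity in $W$, starting from $W=0$, finishes the proof. ∎

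*Entanglement scaling* – Fix $0<W\le W_0$. Constants may now depend on $W$ and $t_1$. Work on the line with $\eta_i(0)=L^{-\nu}$, so that $\eta_i\asymp\bar\eta$ in the bulk. Regard $\eta$ and $m$ as diagonal $2n\times2n$ matrices, and define

$$\mathcal L^q=\eta m-\eta K^q\eta.$$

For a real matrix $\mathcal L$, write $\mathcal L(\psi,\phi)=\sum\psi_i\mathcal L_{ij}\phi_j$. By (13), $\mathcal L^0$ has zero row and column sums. Therefore

$$\mathcal L^0(\phi,\phi)=\tfrac12\sum_{ij}\eta_iK^0_{ij}\eta_j(\phi_i-\phi_j)^2,\qquad\mathcal L^q(\phi,\phi)\ge\mathcal L^0(|\phi|,|\phi|)\ge0.\tag{22}$$

Order the channels as $0,(1,+),(1,-),(2,+),\dots,n$. Let $\mathcal D(\phi)$ be the sum of the squared differences of $\phi$ between consecutive channels. The next lemma is proved in Appendix B.

**Lemma 4.** (a) $\mathcal L^0(\phi,\phi)\ge c\bar\eta^2\mathcal D(\phi)$.

(b) If a matrix $e$ has zero row and column sums and $|e_{ij}|\le\rho_{ij}^{-4}$, then $|e(\psi,\phi)|\le C\sqrt{\mathcal D(\psi)\mathcal D(\phi)}$.

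The picture behind the following proposition is that flux diffuses along the time direction, while the long bonds destroy its spatial modulation at rate $|q|^\nu$. The flux drawn from the boundary is then the square root of that rate.

**Proposition.** There is $q_0>0$ such that, for $0<|q|\le q_0$ and $n\ge|q|^{-\nu/2}$, one has $\mathcal L^q_{nn}\asymp|q|^{\nu/2}$ at $t=0$.

*Proof.* Put $\mu=|q|^\nu\ge L^{-\nu}$ and $t_*=\mu^{1/a}$. For small $q_0$ we have $\mu\le t_*<t_1$. We use momentum $q$ for $t<t_*$ and momentum $0$ for $t>t_*$, and write $\hat p,K,\mathcal L,\mathcal E$ for the resulting functions of $t$.

*Step 1: the capacity.* In the bulk, define

$$r_i(t)=\int_0^tm_i\hat p\,dt',\qquad\mathcal M_i=m_i\eta_i\Big(\frac{\eta_i}{r_i}-1\Big).$$

Set $\mathcal M_i=0$ on the leads. We have $\eta_i-r_i=L^{-\nu}+\int_0^tm_i(1-\hat p)\,dt'$. By (16) and $\nu<2$, this is comparable to $\min(\bar\eta,\mu)$. Hence, in the bulk,

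$$\mathcal M_i\ge c\min(\bar\eta,\mu),\qquad\mathcal M_i(t_1)\asymp\mu,\qquad\mathcal M_i(0+)=\infty.\tag{23}$$

Let $\mathcal B=\mathcal L+\mathcal M$, with $\mathcal M$ diagonal. Its bulk block is invertible by (22). Call a vector *admissible* if it equals $0$ at lead $0$ and $1$ at lead $n$. Let $\phi,\psi$ be the admissible vectors for which $\mathcal B\phi$ and $\mathcal B^{\mathsf T}\psi$ vanish in the bulk. The capacity $\mathcal C=\mathcal B(\psi,\phi)$ satisfies

$$\mathcal C=\mathcal B(\chi,\phi)=\mathcal B(\psi,\chi)\quad\text{for every admissible }\chi.\tag{24}$$

In particular, $\mathcal C=\mathcal B(\phi,\phi)=\mathcal B(\psi,\psi)$. By (22) and (23),

$$\|\phi\|^2,\ \|\psi\|^2\le1+C\mathcal C/\min(\bar\eta,\mu).\tag{25}$$

Since $\mathcal C$ is the Schur complement of the bulk block, (23) also gives $\mathcal C(0+)=\mathcal L^q_{nn}(0)$.

*Step 2: cancellation of the main terms.* The vectors $\phi',\psi'$ vanish on the leads, so $\mathcal C'=\mathcal B'(\psi,\phi)$. By (17) and (18),

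$$\mathcal L'=\Pi m^2-\Pi mK\eta-\eta Km\Pi+\hat p\,\eta K\Pi K\eta+e,\qquad e=\eta m'-\eta\mathcal E\eta.\tag{26}$$

In the bulk, the equations defining $\phi$ and $\psi$ read $K\eta\phi=m\eta\phi/r$ and $K^{\mathsf T}\eta\psi=m\eta\psi/r$. The first four terms of (26) therefore contribute

$$\sum_{i\text{ bulk}}m_i^2\Big(1-\frac{2\eta_i}{r_i}+\frac{\hat p\,\eta_i^2}{r_i^2}\Big)\psi_i\phi_i.$$

Direct differentiation gives

$$\mathcal M_i'=\frac{m_i'}{m_i}\mathcal M_i-m_i^2\Big(1-\frac{2\eta_i}{r_i}+\frac{\hat p\,\eta_i^2}{r_i^2}\Big).$$

Adding the two, we obtain the exact identity

$$\mathcal C'=e(\psi,\phi)+\sum_{i\text{ bulk}}\frac{m_i'}{m_i}\mathcal M_i\psi_i\phi_i.\tag{27}$$

*Step 3: the errors.* By Lemmas 2 and 3, the sum in (27) is at most $C\mathcal C$ in modulus, and $|e_{ij}|\le C\bar\eta^{\,a}\rho_{ij}^{-4}$.

For $t<t_*$, we have $\bar\eta^{\,a}\le C\min(\bar\eta,\mu)$. Thus (25) gives $|e(\psi,\phi)|\le C(\mathcal C+\mu)$.

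For $t>t_*$, we have $\hat p=1$, and (26) becomes $\mathcal L'=(m-\eta K)\Pi(m-K\eta)+e$. Both $\mathcal L'$ and the product have zero row and column sums by (13), hence so does $e$. Lemma 4 gives $|e(\psi,\phi)|\le C\bar\eta^{\,a-2}\mathcal C\le C\mathcal C$.

At $t=t_*$, the jump of $\mathcal B$ has norm at most $C|q|^2t_*^{-C_0-2/\nu}\le C\mu$, by (20) and (21). Label the two sides by $\pm$. Equations (24) and (25) give

$$|\mathcal C^+-\mathcal C^-|=|(\mathcal B^+-\mathcal B^-)(\psi^+,\phi^-)|\le C\sqrt{(\mathcal C^++\mu)(\mathcal C^-+\mu)}.$$

So $\mathcal C+\mu$ changes by a bounded factor at $t_*$. Gronwall's inequality on the two intervals now yields $\mathcal C(0+)+\mu\asymp\mathcal C(t_1)+\mu$.

*Step 4: the shortest scale.* At $t=t_1$, we have $\bar\eta\asymp1$. Telescoping $\phi_i^2$ gives $1\le2\mathcal D(\phi)^{1/2}\|\phi\|$. By Lemma 4(a) and (23),

$$\mathcal C+\mu\ge c\big(\mathcal D(\phi)+\mu\|\phi\|^2\big)\ge c\sqrt\mu.$$

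For the reverse bound, take $\chi$ in (24) to rise linearly from $0$ to $1$ over the last $\lceil\mu^{-1/2}\rceil$ steps. Lemma 4(b) applies to a multiple of $\mathcal L^0$ by (20), so

$$\mathcal C\le C\big(\mathcal D(\chi)+\mu\|\chi\|^2\big)^{1/2}\mathcal C^{1/2}\le C\mu^{1/4}\mathcal C^{1/2}.$$

Hence $\mathcal C(0+)+\mu\asymp\sqrt\mu$, and the claim follows for small $q_0$. ∎

By Lemma 1, the proposition states that

$$\langle F_n(1-F_n)\rangle+\tfrac12\|F_n^q-F_n\|_2^2+O_n(L^{-\nu})\asymp|q|^{\nu/2}.\tag{28}$$

For large $n$, choosing $|q|^{\nu/2}$ close to $2/n$ gives

$$\limsup_{L\to\infty}\langle F_n(1-F_n)\rangle\le C/n.\tag{29}$$

In Appendix C we deduce that $F_n$ approximates the exact steady state.

**Lemma 5.** Under the assumptions of this section, $\lim_{n\to\infty}\limsup_{L\to\infty}\|F_n-P\|_2=0$.

*Proof of part (ii).* Fix $q_1>0$. In (28), take $n$ large and then $L$ large. By (29) and Lemma 5,

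$$\|P^q-P\|_2^2\asymp|q|^{\nu/2}\qquad(q_1\le|q|\le q_0)$$

for all large $L$, with constants independent of $q_1$. For $|q|>q_0$ the upper bound is trivial. Momenta with $|q|<q_1$ contribute at most $C\ell^{2d}q_1^d$ to (6), and we choose $q_1$ small depending on $\ell$. Since $\nu/2<1$,

$$\int_{[-\pi,\pi]^d}|\hat{\mathbb 1}(q)|^2|q|^{\nu/2}\,d^dq\asymp\ell^{d-\nu/2},$$

and the region $|q|\le\min(q_0,1/\ell)$ already gives this order. Thus $\mathbb Ev\asymp\ell^{d-\nu/2}$ for large $L$. Equation (5) and Jensen's inequality give (4). ∎

*Conclusion* – For the model (1), in the window $\nu\le\kappa d(2-\nu)$ and at fixed small hopping, changing the strength of gain and loss changes the entanglement exponent of the steady state. This establishes, for this version of the Floquet model, the transition predicted in Ref. [3]. In one dimension, the exponent is exactly $3/2-\alpha$ for weak gain and loss, and lies between $2-2\alpha$ and $2-2\alpha+\delta$ in the regime of part (i). The change is tied to localization: for $\beta$ close to $2$, the resolvent bound (10) holds in the second regime and must fail in the first.

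We expect the same picture for all $0<\nu<\min(d,2)$, but have not proved it. The narrower window comes from the powers of $\bar\eta$ lost in Lemma 2. We also do not show that a single critical point separates the two regimes, and we do not treat measurement outcomes sampled by the Born rule.

## Appendix A: Calculation of the errors along the flow

We prove Lemma 2, writing $J$ for $J_t$. The exponent $C_0$ may increase from line to line, but it remains absolute.

*Decay between slices.* For each fixed $1\le p<\infty$,

$$\|\mathcal G_{ij}\|_p\le C\bar\eta^{-C_0}\rho_{ij}^{-8}.\tag{A1}$$

To prove this, put $\rho=\rho_{ij}$ and replace $J$ by its spectral truncation $\tilde J=J\,1(|J|\le\rho^{1/4})$. Then $\|\tilde{\mathcal V}\|\le1-c\bar\eta/\sqrt\rho$. Since $\mathcal W$ moves a wave by at most one slice, the Neumann series in (12) gives

$$\|\tilde{\mathcal G}_{il}\|\le C\bar\eta^{-1}\sqrt\rho\,\exp(-c\bar\eta\rho_{il}/\sqrt\rho).$$

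By the resolvent identity and $\|\mathcal G\|\le C/\bar\eta$,

$$\|\mathcal G_{ij}\|_p\le C\bar\eta^{-1}\sqrt\rho\,e^{-c\bar\eta\sqrt\rho}+C\bar\eta^{-3}\rho\,\|J-\tilde J\|_p.$$

The last norm decays faster than any power of $\rho$, by (7). This proves (A1).

*Proof of (20).* The bound on $K^0$ follows from (A1). For $\partial_Wm_i$, write $\gamma_x=W\tilde\gamma_x$ and apply (14), (A1) and (7), noting that $\mathcal W$ has two nonzero blocks per row.

Next, $K^0_{ij}-K^q_{ij}=\frac12\|\mathcal G^q_{ij}-\mathcal G_{ij}\|_2^2$, and $\mathcal G^q$ is the Green function with $J$ replaced by $J^q$. Hence

$$\|\mathcal G^q_{ij}-\mathcal G_{ij}\|_2\le\sum_l\|\mathcal G_{il}\|_8\|J^q-J\|_4\|\mathcal G_{lj}\|_8.$$

By (7), $\|J^q-J\|_4^2\le C\int_t^{t_0}(1-\hat p_{t'}(q))\,dt'\le C|q|^2R(t)^2$. This completes (20).

*Self-averaging.* Let $w=\operatorname{diag}(w_x)$ be deterministic, and let $X=\mathcal G_{kl}$ or $X=\mathcal G^q_{kj}\mathcal G_{lj}^*$. Then

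$$\operatorname{Var}\operatorname{Tr}(wX)\le C\bar\eta^{-C_0}\sum_x|w_x|^2.\tag{A2}$$

The disorder consists of independent Gaussian variables of bounded variance and uniform variables on bounded intervals. By the Poincaré inequality, it suffices to bound the mean squared gradient.

By (14), $dX$ is a sum of terms $A\,dH\,B$. Here $dH$ is $dJ$, $dJ^q$, or a block of $d\mathcal W$ or $d\mathcal W^*$. Each pair $(A,B)$ has a translation-invariant law, and (A1), (7) and Hölder's inequality give $\sum\|A\|_4\|B\|_4\le C\bar\eta^{-C_0}$. The blocks of $\mathcal W$ are diagonal, and their entry at $x$ is a Lipschitz function of $(\gamma_x,\theta_x)$. The gradient of $\operatorname{Tr}(wX)$ therefore has norm at most $C\sum\|BwA\|_{\rm HS}$. Finally,

$$\mathbb E\|BwA\|_{\rm HS}^2=\sum_{xy}\bar w_xw_y\,\mathbb E(B^*B)_{xy}(AA^*)_{yx}\le\|A\|_4^2\|B\|_4^2\sum_x|w_x|^2.$$

The last step uses $2|w_xw_y|\le|w_x|^2+|w_y|^2$, Cauchy–Schwarz and translation invariance. This proves (A2).

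*Proof of (19).* Gaussian integration by parts gives

$$\partial_t\,\mathbb Ef(J_t)=-\tfrac12\sum_{xy}p_t(x-y)\,\mathbb E\,\partial_{J_{xy}}\partial_{J_{yx}}f.$$

For bulk $k,l$, define diagonal matrices

$$(\Delta_{kl})_{xx}=\sigma_k\sigma_l\sum_yp_t(x-y)(\mathcal G_{kl})_{yy}-\delta_{kl}m_k,$$

and set $\Delta_{kl}=0$ otherwise. They have mean zero by (15). By (A2) and (16), $\|\Delta_{kl}\|_2\le\Omega:=C\bar\eta^{\,d/(2\nu)-C_0}$.

Applying the differentiation formula to $\mathcal G$ and adding the drift (17) gives $m_i'=\langle(\mathcal G\Delta\mathcal G)_{ii}\rangle$. Thus

$$|m_i'|\le\Omega\sum_{kl}\|\mathcal G_{ik}\|_4\|\mathcal G_{li}\|_4\le C\bar\eta^{-C_0}\Omega.$$

The same calculation for $K^q$ gives

$$\begin{aligned}(K^q_{ij})'={}&\langle(\mathcal G\Delta\mathcal G)^q_{ij}\mathcal G_{ij}^*\rangle+\langle\mathcal G^q_{ij}(\mathcal G\Delta\mathcal G)_{ij}^*\rangle\\&-\sum_{kl}\sigma_k\sigma_l\,\mathbb E\Big[(\mathcal G_{il}^*\mathcal G^q_{ik})_{00}\sum_yp_t(y)e^{\mathrm iq\cdot y}(\mathcal G^q_{kj}\mathcal G_{lj}^*)_{yy}\Big],\end{aligned}$$

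where $00$ and $yy$ are site indices. The first line is at most $C\bar\eta^{-C_0}\Omega\rho_{ij}^{-8}$ in modulus, by (A1) and Hölder's inequality with exponents $6,2,6,6$.

In the second line, replacing the two factors by their means gives $-\hat p_t(q)(K^q\Pi K^q)_{ij}$, by (15). By (A2), the covariance of the two factors is at most

$$\|\mathcal G_{il}\|_4\|\mathcal G_{ik}\|_4\min\big(\Omega,\ \|\mathcal G_{kj}\|_4\|\mathcal G_{lj}\|_4\big).$$

Bound the minimum by the geometric mean and sum over $k,l$ using (A1). The result is at most $C\bar\eta^{-C_0}\Omega^{1/2}\rho_{ij}^{-4}$, which proves (19). ∎

## Appendix B: Estimates on the quadratic forms

*Proof of Lemma 4(a).* Inject a wave into channel $j=(s,+)$, where $0\le s<n$. That is, let $O$ be the $j$th block column of $(1-\mathcal V\mathcal W)^{-1}$, and let $I=\mathcal WO$. Then $O_i=\mathcal V_iI_i+\delta_{ij}$.

For $u\in\mathbb C^N$, we have $\|O_iu\|\le\|I_iu\|$ when $i\ne j$. Unitarity of $\mathcal W$ then gives $\|I_ju\|\le\|O_ju\|$, and hence $\|O_ju\|\ge\|u\|/2$. The same flux balance, restricted to the slices beyond $s$, gives $\|O_{s+1,-}u\|\le\|I_{s+1,+}u\|$. The two rows of (11) now yield

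$$\|I_{s+1,+}\|_1\ge\tfrac14\operatorname{sech}W,\qquad\|I_{s,-}\|_1+\|I_{s+1,-}\|_1\ge\tfrac12\mathbb E|\tanh\gamma_0|.$$

For $i\ne j$, (12) gives $I_i=\frac12(1+Z_i)\mathcal G_{ij}(1+Z_j)$, so $\|I_i\|_1\le C(K^0_{ij})^{1/2}$.

It follows that $K^0_{ij}\ge c$ for each step $j=(s,+)\to i=(s+1,+)$. The mirror argument gives the same for $(s+1,-)\to(s,-)$. For bulk $s$, the bound also holds for at least one of $(s,+)\to(s,-)$ and $(s,+)\to(s+1,-)$; here we use $W>0$. Any two consecutive channels are joined by at most three such steps, ignoring direction. The claim follows from (22). ∎

*Proof of Lemma 4(b).* Number the channels consecutively. Summation by parts gives

$$e(\psi,\phi)=\sum_{kl}(\psi_{k+1}-\psi_k)\,h_{kl}\,(\phi_{l+1}-\phi_l),\qquad h_{kl}=\sum_{i>k,\,j>l}e_{ij}.$$

For $k\le l$, the zero column sums give $h_{kl}=-\sum_{i\le k,\,j>l}e_{ij}$. For $k>l$, the zero row sums give $h_{kl}=-\sum_{i>k,\,j\le l}e_{ij}$. In both cases $|h_{kl}|\le C(1+|k-l|)^{-2}$, so $h$ has bounded operator norm. ∎

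## Appendix C: Convergence to the steady state

We prove Lemma 5. A related convergence for a single operator in a finite von Neumann algebra is due to Haagerup and Schultz [20]. Here we need uniformity in $L$, which requires control of the small singular values of $X=1-U^n$.

*Counting small singular values.* We claim that, for $L\ge L_1(n)$,

$$\langle1(|X|\le\tau)\rangle\le C\sqrt\tau\qquad(L^{-\nu/2}\le\tau\le1),\tag{C1}$$

with $C$ independent of $n$. Use the ring at $t=0$, with $\eta=\sqrt\tau$ on slice $0$ and $\eta=L^{-\nu}$ elsewhere. Let $\mathcal G_0$ be the $2N\times2N$ block of $\mathcal G$ on slice $0$. Lemma 3 and (13) give

$$\mathbb E\|\mathcal G_0\|_{\rm HS}^2\le4N/\sqrt\tau.\tag{C2}$$

For $u\in\mathbb C^N$, set $O_{s,+}=VU^su$ and $O_{s+1,-}=U^{s+1}u$ for $0\le s<n$. By (11), $I_{s,-}=VU^su$ and $I_{s+1,+}=U^{s+1}u$. Equation (12) says that $\mathcal Gf=\xi$, where $\xi=I+O$ and $f=(1+Z)O-(1-Z)I$. Away from slice $0$ we have $f=\eta\xi$. On slice $0$,

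$$\xi_{0,\pm}=2(1+\mathrm iJ)^{-1}u-Xu,\qquad f_{0,\pm}=\sqrt\tau\,\xi_{0,\pm}\pm(1-\mathrm iJ)Xu.$$

Let $\mathcal H$ consist of the $u$ in the range of $1(|X|\le\tau)$ for which both $u$ and $Xu$ lie in the range of $1(|J|\le\tau^{-1/4})$. The last two conditions remove at most $2Nt_0\sqrt\tau$ dimensions on average.

For $u\in\mathcal H$, the slice-$0$ components satisfy $\|\xi_0\|\ge c\tau^{1/4}\|u\|$ and $\|f_0\|\le C\sqrt\tau\|\xi_0\|$. By (13), for large $L$,

$$\|\xi_0-\mathcal G_0f_0\|\le C_n\tau^{-1/4}L^{-\nu/2}\|u\|\le\tfrac12\|\xi_0\|.$$

Thus $\mathcal G_0$ has at least $\dim\mathcal H$ singular values above $c/\sqrt\tau$. With (C2), this proves (C1).

*The smallest singular value.* The determinant of $\epsilon+\mathrm iJ$ has degree at most two in each real coordinate of $J$. Each $G_{xy}$ is a combination of at most two of its logarithmic derivatives. Each of these is a sum of at most two terms of the form $1/(\text{coordinate}-\text{root})$. Integrating over that coordinate gives $\mathbb E|G_{xy}|^{1/2}\le C\Sigma_{xy}^{-1/4}\le CN^C$.

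By (8) and $\mathbb E\omega_x<\infty$, it follows that $\mathbb E\|(z-U)^{-1}\|^{1/4}\le CN^C$ for $|z|=1$. Since $X^{-1}=n^{-1}\sum_{z^n=1}z(z-U)^{-1}$, we get $\mathbb E\ln_+^2\|X^{-1}\|\le C_n\ln^2N$. Use (C1) for singular values above $L^{-\nu/2}$, and Cauchy–Schwarz with (C1) for those below. This gives

$$\limsup_{L\to\infty}\big\langle\ln(2+3|X|^{-2})\big\rangle\le C,\tag{C3}$$

uniformly in $n$.

*Comparison of the projections.* Let $H=\ln(U^nU^{*n})$ and $P_n=1(H>0)$, so that $F_n=e^H/(1+e^H)$. The range of $P$ is invariant under $U^{-1}$. Concavity of the logarithm therefore gives

$$\operatorname{Tr}PH\ge-\ln\det\big(Pe^{-H}P\big|_{\operatorname{Ran}P}\big)=2n\sum_\lambda\ln_+|\lambda|,$$

where the sum runs over the eigenvalues of $U$. The law of $U$ is invariant under multiplication by a phase. By Jensen's formula, the right side thus has mean $2\,\mathbb E\ln|\det X|$.

On the other hand, $\operatorname{Tr}H_+\le\ln\det(1+U^nU^{*n})\le\ln\det(3+2XX^*)$. Consequently,

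$$\big\langle|H|(P-P_n)^2\big\rangle=\langle H_+-PH\rangle\le\big\langle\ln(2+3|X|^{-2})\big\rangle.$$

For any $T\ge1$, we have $1(|H|\le T)\le4e^TF_n(1-F_n)$. Equations (29) and (C3) then yield

$$\limsup_{L\to\infty}\|P-P_n\|_2^2\le Ce^T/n+C/T.$$

Finally, $\|F_n-P_n\|_2^2\le\langle F_n(1-F_n)\rangle$. Letting $n\to\infty$ and then $T\to\infty$ proves Lemma 5. ∎
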